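# Hard to cast: small ATL models with roles are NP-hard to find, even approximately

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concurrent game structures with roles can be much smaller than the ordinary ATL models they represent. We show that this saving cannot be found efficiently unless P = NP. Fix $0<\varepsilon<1$ and consider an explicit model with $e$ transitions, where the number of agents is part of the input. It is NP-hard to tell whether the model has an ATL-equivalent with one role and at most $e^{\varepsilon}$ transitions, or whether every equivalent, with any number of roles, has at least $e^{1-\varepsilon}$. This holds for ordinary models with a constant number of actions, depending on $\varepsilon$, and also for inputs that already have a single role. Keeping the input gives approximation ratio $e$, so the exponent is optimal. If only a constant number of roles is allowed, the minimum size is NP-hard to approximate within any polynomial factor.

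## 1 Introduction

Alternating-time Temporal Logic (ATL) [2] and its next-time fragment, Coalition Logic [10], describe what groups of agents can bring about. Model checking for these logics is polynomial in the size of a concurrent game structure (CGS). Such a structure lists one transition for every tuple of actions, however, so it is usually exponential in the number of agents.

Dyrkolbotn, Kaźmierczak, Parmann and Pedersen [4, 12] address this problem with *concurrent game structures with roles* (RCGS), which record only how many members of each role choose each action. They give a truth-preserving translation $f$ from RCGS to CGS. They also show that an RCGS can be exponentially smaller than its translation, while model checking stays polynomial. How to find small RCGS models efficiently is left as an open question [4, Section 4.1].

The question has two readings. The one discussed in [4] asks for the best structure in $f^{-1}(M)$, so that the actions of $M$ are kept. We observe that this is easy for explicit models. But ATL formulas do not mention actions, and any structure satisfying the same formulas can replace $M$ in model checking. We study this second reading, in which states, roles and actions may all be redesigned.

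We show that essentially no compression can be guaranteed in polynomial time unless P = NP. For every fixed $0<\varepsilon<1$, it is NP-hard to distinguish explicit CGSs of size $e$ that have a one-role equivalent of size at most $e^{\varepsilon}$ from those whose equivalents all have size at least $e^{1-\varepsilon}$. Our instances have $\Theta(\log e)$ agents and a number of actions depending only on $\varepsilon$. Three further facts locate the difficulty.

- Every equivalent CGS has size at least $e^{1-\varepsilon}$, so any larger saving is due to roles.
- The power of a coalition depends only on its size, and a one-role equivalent always exists. What is hard is choosing the actions of that role.
- The gap from $e^{\varepsilon}$ to $e^{1-\varepsilon}$ remains when the input is itself a one-role structure. Introducing roles while modelling therefore does not remove the problem.

Section 2 gives the definitions and some elementary tools. Section 3 associates a voting body with every graph and constructs models of it. Section 4 shows that small models yield colourings of the graph. The hardness results are proved in Section 5, and Section 6 discusses related work.

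## 2 Role-based models and their size

### 2.1 Structures and equivalence

We follow [4], adding an initial state and disregarding empty roles. We write $[n]=\{1,\dots,n\}$.

**Definition 2.1.** An RCGS $S$ has agents $\mathcal A=[n]$ and a finite set of states, labelled with propositional letters, one of which is initial. At each state $q$ the agents are partitioned into *roles*, and each role $r$ has $\mathbb A(q,r)\ge1$ actions.

For $A\subseteq\mathcal A$, an *$A$-profile* at $q$ specifies, for each role and each of its actions, how many members of $A$ in that role choose the action. The set of $A$-profiles is $P(q,A)$, and $P(q)=P(q,\mathcal A)$ is the set of *complete* profiles. A transition function assigns a state $\delta(q,F)$ to each $F\in P(q)$. The *size* of $S$ is $|S|=\sum_q|P(q)|$.

The set $P(q,A)$ depends only on how many members $A$ has in each role. Profiles are added and compared componentwise, and we put
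$$succ(q,F)=\{\delta(q,F')\mid F'\in P(q),\ F'\ge F\}.$$
A profile $F$ *forces* a set $X$ of states if $succ(q,F)\subseteq X$. It forces a formula if it forces the set of states satisfying that formula.

The formula $\langle\!\langle A\rangle\!\rangle\bigcirc\phi$ holds at $q$ iff some $A$-profile forces $\phi$. The other temporal operators are obtained from this one as the usual fixed points [4, Section 3].

A CGS is an RCGS whose roles are all singletons. A *one-role* structure has a single role at every state. The translation $f$ gives each agent the actions of its role and evaluates an action tuple by counting. Inputs are always given by their full transition tables.

Two structures over the same agents and letters are *equivalent* if their initial states satisfy the same ATL formulas. Their state sets may differ. We write $\mathrm{opt}(S)$ for the least size of an RCGS equivalent to $S$.

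We first settle the narrow reading of the question by a routine symmetry test.

**Proposition 2.2.** *Given a CGS $M$ of size $e$, a member of $f^{-1}(M)$ that minimises both the size and the number of roles at each state can be found with $O(n^2e)$ table look-ups.*

*Proof.* At a state $q$, put $a\sim a'$ if the two agents have equally many actions and exchanging their choices never changes the successor. This is an equivalence relation, because the transposition $(a\,a'')$ equals $(a\,a')(a'\,a'')(a\,a')$. The permutations of a block are generated by transpositions, so the possible role partitions at $q$ are exactly the refinements of $\sim$. Merging roles with the same actions cannot increase the number of profiles, so the classes of $\sim$ are optimal. Each pair of agents is tested in one pass through the table. ∎

### 2.2 Counting and coding

If agent $a$ belongs at $q$ to a role with $m$ members and $\alpha$ actions, its *weight* at $q$ is
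$$\rho_a=1+\frac{\alpha-1}{m}\ \ge 1 .$$

**Lemma 2.3.** *We have $|P(q)|\ge\prod_{a\in\mathcal A}\rho_a$, and $|P(q,J)|\le3^n\prod_{a\in J}\rho_a$ for every coalition $J$.*

*Proof.* Consider a role with $m$ members, $\alpha$ actions and weight $\rho$. The number of ways in which $j\le m$ of its members can vote is
$$\binom{\alpha+j-1}{j}=\prod_{i=1}^{j}\Bigl(1+\frac{\alpha-1}{i}\Bigr).$$
The $i$-th factor lies between $\rho$ and $\rho m/i$. Since $m^j/j!\le\exp(m)\le3^m$, the product lies between $\rho^j$ and $3^m\rho^j$. Now multiply over the roles. ∎

We also need the greedy codes of Gilbert [7] and Varshamov [14], in the following forms.

**Lemma 2.4.**

*(a) Let $1\le\lambda\le n$ and $p^{\lambda}\ge2^nK$. In time polynomial in $p^n$ one can find $K$ words in $[p]^n$, any two of which agree in fewer than $\lambda$ positions.*

*(b) Let $n\ge24h$. In time $2^{O(n)}$ one can find $g_1,\dots,g_n\in\mathbb F_2^h$, any $n-6h$ of which span $\mathbb F_2^h$.*

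*Proof.* (a) Choose the words one at a time. Each chosen word excludes at most $\binom n\lambda p^{n-\lambda}\le p^n/K$ words, so a word remains available as long as fewer than $K$ have been chosen.

(b) Choose $h$ rows in $\mathbb F_2^n$, each at Hamming distance more than $6h$ from the span of the earlier ones. This is possible because
$$2^h\sum_{j\le n/4}\binom nj\le2^{n/24+0.82n}<2^n .$$
Every nontrivial combination of the rows then has more than $6h$ nonzero entries. Let the $g_i$ be the columns. If $n-6h$ of them lay in a hyperplane, some nontrivial combination of the rows would vanish in those positions, a contradiction. ∎

## 3 From graphs to parliaments

Fix integer constants $k\ge24$ and $3\le t\le k$, and put $b=4^{k^2}$. Let $G$ be a graph with vertex set $V$, $N$ vertices and chromatic number $\chi(G)$. Let $s$ be the least integer with $b^{ks}\ge N$, and put
$$h=ks,\qquad n=kh .$$
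Then
$$b^{h-k}<N\le b^h,\qquad 4^n=b^s. \tag{1}$$
Throughout, we assume that $N$ is large enough to give $s\ge b^k$. Since $b^n\le(b^kN)^k$, time $b^{O(n)}$ is polynomial in $N$.

### 3.1 Parliaments

Let $I$ be the set of independent sets of $G$ with one or two elements, and let $D$ be a set of $b^t$ *decoys*. The set of *outcomes* is
$$\Omega=I\cup D\cup\{\bot\}.$$
There are three kinds of *motions*. Each motion $m$ has a quorum $\ell(m)$ and a set $X_m$ of permitted outcomes. A vertex $v$ and the singleton $\{v\}$ are different motions.

| motion $m$ | quorum $\ell(m)$ | permitted outcomes $X_m$ |
|---|---|---|
| a vertex $v\in V$ | $3h$ | $\{\bot\}\cup\{x\in I\mid v\in x\}$ |
| a set $x\in I$ | $5h$ | $\{\bot,x\}$ |
| *stop* | $6h-s+1$ | $\{\bot\}$ |

The numbers of outcomes and of motions are both at most $N^2\le b^{2h}$. For distinct vertices $u,v$ we have
$$X_u\cap X_v=\begin{cases}\{\bot\}&\text{if $u,v$ are adjacent,}\\ X_{\{u,v\}}&\text{otherwise.}\end{cases}\tag{2}$$

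For $0\le j<n$, let $\mathcal E_j$ consist of the subsets of $\Omega$ that include one of the following *generators*:

- $\Omega\setminus T$, where $T\subseteq D$ and $|T|\le j$;
- $X_m$, where $\ell(m)\le j$.

Let $\mathcal E_n$ consist of all non-empty subsets of $\Omega$.

**Definition 3.1.** A *parliament* for $G$ is an RCGS with $n$ agents and states $\{q_0\}\cup\Omega$ that satisfies the following conditions.

- Each outcome $x$ satisfies only its own letter $p_x$ and has a single transition, which is a loop.
- The initial state $q_0$ satisfies no letter, and its successors lie in $\Omega$.
- A coalition $A$ has a profile forcing $X\subseteq\Omega$ at $q_0$ iff $X\in\mathcal E_{|A|}$.

Any two parliaments for $G$ have the same states, labels and one-step powers. By induction on formulas and the fixed point characterisations, they are equivalent.

**Example 3.2.** Suppose that $G$ is complete. Any $3h$ agents can restrict the outcome to $\{\bot,\{v\}\}$, for a vertex $v$ of their choice, but $6h-s$ agents cannot force $\bot$.

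Now suppose that there is one role, and that profiles of $3h$ agents for two different vertices share $s$ votes. Then $6h-s$ agents could play both profiles at once and so force $\bot$. Hence the profiles must overlap in fewer than $s$ votes, which requires many actions.

If $G$ has no edges, this obstacle disappears. Playing both profiles then forces $X_{\{u,v\}}$, which any $5h$ agents are entitled to do.

### 3.2 Voting procedures

Our models use three kinds of actions at $q_0$. Let $\Sigma$ be an alphabet, to be chosen later, and define $w$ by $2^w=b^2$.

- A *veto* is an element of $D$.
- A *ballot* is a pair $(i,\sigma)\in[n]\times\Sigma$.
- A *lot* is a triple $(i,\xi,\beta)\in[n]\times\mathbb F_2^w\times\mathbb F_2$.

We call $i$ the *seat* of the ballot or lot. In an *anonymous* procedure there is one role, which has all these actions. A *signed* procedure is a CGS in which agent $a$ has all the vetoes, but only the ballots and lots with seat $a$.

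Each motion $m$ is assigned a family of *certificates*. Each certificate is a set of $\ell(m)$ ballots with distinct seats. A profile, complete or not, *carries* $m$ if it contains a certificate for $m$. The *menu* of a profile $F$ is
$$\mu(F)=\{x\in\Omega\mid x\text{ is not vetoed in }F,\text{ and }x\in X_m\text{ for all }m\text{ carried by }F\}.$$
Every menu contains $\bot$, and extending a profile can only shrink its menu.

The lots select from the menu. Take $g_1,\dots,g_n$ from Lemma 2.4(b), and fix a surjection $\psi:\mathbb F_2^{w\times h}\to\Omega$. One exists because $2^{wh}=b^{2h}\ge|\Omega|$. For a complete profile $F$, sum over its lots $(i,\xi,\beta)$, with multiplicity:
$$Z=\sum\xi\,g_i^{\mathsf T},\qquad B=\sum\beta .$$
The successor is $\psi(Z)$ if $B=0$ and $\psi(Z)\in\mu(F)$. Otherwise it is $\bot$.

**Lemma 3.3.** *An anonymous or signed procedure is a parliament if it satisfies the following two conditions.*

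*(C1) For each motion $m$ and each set $C$ of $\ell(m)$ seats, some certificate for $m$ has exactly the seats in $C$.*

*(C2) If a profile of $j\le6h-s$ agents carries more than one motion, then it carries exactly two, these are non-adjacent vertices, and $j\ge5h$.*

*Proof.* Any $n-6h$ or more agents who cast lots with their own seats can give $Z$ and $B$ arbitrary values, whatever the other actions are. Indeed, their vectors $g_i$ span $\mathbb F_2^h$, so each row of $Z$ can be set separately. Lots do not affect the menu. In particular, the grand coalition can produce every outcome, so it forces exactly the members of $\mathcal E_n$.

Now let $|A|=j<n$. Every $A$-profile $F$ satisfies $succ(q_0,F)\subseteq\mu(F)$. The coalition can veto any set of at most $j$ decoys. By (C1), it can carry any motion with quorum at most $j$. In both cases its remaining members may cast lots. So $A$ can force every generator of $\mathcal E_j$.

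For the converse, we show that $succ(q_0,F)\in\mathcal E_j$ for every $A$-profile $F$. If $j>6h-s$, then $\{\bot\}\in\mathcal E_j$. There is an agent outside $A$, and the outside agents can cast lots that make $B=1$. Hence $\bot\in succ(q_0,F)$, as required.

If $j\le6h-s$, at least $n-6h$ agents are outside $A$. By casting lots they can select any element of the menu, so $succ(q_0,F)=\mu(F)$. No $X_m$ contains a decoy, and (C2) leaves three cases.

- No motion is carried. Then $\mu(F)=\Omega\setminus T$ for some $T\subseteq D$ with $|T|\le j$.
- Exactly one motion $m$ is carried. Then $\mu(F)=X_m$ and $\ell(m)\le j$.
- Two non-adjacent vertices $u,v$ are carried. Then $\mu(F)=X_{\{u,v\}}$ by (2), and $j\ge5h$.

In each case $\mu(F)\in\mathcal E_j$. ∎

### 3.3 Two constructions

The first construction turns a colouring of $G$ into a one-role parliament.

**Lemma 3.4.** *Let $c\in[k]$. Given a proper colouring of $G$ with at most $b^{cs}$ colours, one can construct in polynomial time a one-role parliament $S$ with*
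$$b^{(c+4)n}\le|S|\le b^{(c+5)n}.$$

*Proof.* Give all motions other than vertices one additional colour, called $0$. Using Lemma 2.4(a), choose two families of words.

- Each colour gets a word in $[b^{c+1}]^n$, with any two agreeing in fewer than $s$ positions. This is possible because $2^n(b^{cs}+1)\le4^nb^{cs}=b^{(c+1)s}$.
- Each motion gets a word in $[b^3]^n$, with any two agreeing in fewer than $h$ positions. This is possible because $2^nb^{2h}\le b^{3h}$.

Let $\Sigma=[b^{c+1}]\times[b^3]$. For a motion $m$, let $\sigma_m(i)$ be the pair formed by the $i$-th letter of the word of its colour and the $i$-th letter of its own word. Put
$$L_m=\{(i,\sigma_m(i))\mid i\in[n]\}.$$
We use the anonymous procedure whose certificates for $m$ are all the $\ell(m)$-element subsets of $L_m$. Condition (C1) is immediate.

For $m\ne m'$ we have $|L_m\cap L_{m'}|<h$, and $|L_m\cap L_{m'}|<s$ if their colours differ. Suppose that $j\le6h-s$ agents carry both motions. Different colours would give $j>3h+3h-s$. If both had colour $0$, we would have $j>5h+5h-h$. So $m$ and $m'$ are vertices of the same colour. They are therefore non-adjacent, and $j>3h+3h-h=5h$. Three carried motions would give $j>9h-3h=6h$. This proves (C2).

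The role has $nb^{c+4}+2nb^2+b^t$ actions at $q_0$. Since $n\ge b^t$, every agent has weight between $b^{c+4}$ and $2b^{c+4}$. Lemma 2.3 gives
$$b^{(c+4)n}\le|S|\le(6b^{c+4})^n+b^{2h}\le b^{(c+5)n}.$$
The codes and the transition table can be computed in time $b^{O(n)}$. ∎

Since $N\le b^{ks}$, we can always apply the lemma with $c=k$, giving each vertex its own colour.

When agents have identities, a much smaller parliament can be built without a colouring. The supporters of a motion use their ballots to say who they are.

**Lemma 3.5.** *One can construct from $G$, in polynomial time, a CGS parliament $M$ with at most $2b^t$ actions per agent and*
$$b^{tn}\le|M|\le b^{(t+1)n}.$$

*Proof.* Since $b^s=2^n\cdot2^n$, Lemma 2.4(a) gives a *signature* $\mathrm{sig}_C\in[b]^n$ for every $C\subseteq[n]$, with distinct sets having signatures that agree in fewer than $s$ positions. Give the motions distinct names $\nu_m\in[b]^{\ell(m)}$. This is possible because there are at most $b^{2h}$ motions and $\ell(m)\ge3h$.

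We use a signed procedure with $\Sigma=[b]\times[b]$. For each motion $m$ and each set $C=\{a_1<\dots<a_{\ell(m)}\}$, there is a certificate consisting of the ballots
$$\bigl(a_i,\ (\mathrm{sig}_C(a_i),\nu_m(i))\bigr),\qquad i\in[\ell(m)].$$
Thus (C1) holds.

Suppose that a profile contains the certificates for $(m,C)$ and $(m',C')$, where $m\ne m'$. At most one ballot is cast with each seat, so $C=C'$ would imply $\nu_m=\nu_{m'}$. Hence $C\ne C'$. For the same reason, the two signatures agree on $C\cap C'$. It follows that $|C\cap C'|<s$ and $|C\cup C'|>6h-s$. So (C2) holds vacuously.

Each agent has $b^t+3b^2\le2b^t$ actions at $q_0$. Therefore
$$b^{tn}\le|M|\le(2b^t)^n+b^{2h}\le b^{(t+1)n},$$
and the construction takes time $b^{O(n)}$. ∎

## 4 Lower bounds on the size of models

In this section $S$ is an arbitrary RCGS equivalent to the parliaments for $G$. We make no assumption about its states or actions. Let $q$ be its initial state. Roles and weights refer to $q$, and $r_0$ is the number of roles there.

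We use only one consequence of equivalence. For every Boolean combination $\phi$ of letters,
$$S,q\models\langle\!\langle A\rangle\!\rangle\bigcirc\phi\quad\text{iff}\quad\{x\in\Omega\mid x\text{ satisfies }\phi\text{ in a parliament}\}\in\mathcal E_{|A|}.\tag{3}$$

The decoys make it expensive to have many roles.

**Lemma 4.1.** *Every role has at least $b^t$ actions. Consequently, $|S|\ge b^{tr_0}$.*

*Proof.* Let $a$ be a member of the role. By (3), for each $y\in D$ this agent has an action forcing $\neg p_y$. No action serves two different decoys $y,y'$, since $\Omega\setminus\{y,y'\}\notin\mathcal E_1$. Finally, each role has at least as many ways to vote as it has actions. ∎

The next lemma is the central step. It extends the overlap argument of Example 3.2 to any graph and any partition into roles.

**Lemma 4.2.** *Let $A$ and $A'$ be disjoint coalitions of $3h$ agents each, with equally many members in each role. If $J\subseteq A$ and $|J|=s$, then $\chi(G)\le|P(q,J)|$.*

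*Proof.* For $v\in V$, let $\phi_v=\bigvee_{x\in X_v}p_x$. By (3), some $F_v\in P(q,A)$ forces $\phi_v$. Choose $H_v\in P(q,J)$ with $H_v\le F_v$, by keeping in each role as many votes as $J$ has members there. We claim that $v\mapsto H_v$ is a proper colouring.

Suppose that $u\ne v$ and $H_u=H_v=H$. We have $F_u\in P(q,A)=P(q,A')$ and $F_v-H\in P(q,A\setminus J)$. Thus
$$F=F_u+F_v-H$$
is a profile for the coalition $A'\cup(A\setminus J)$, which has $6h-s$ members. Moreover, $F\ge F_u$ and $F\ge F_v$, so $F$ forces $\phi_u\wedge\phi_v$.

By (3), $X_u\cap X_v\in\mathcal E_{6h-s}$. Every generator of $\mathcal E_{6h-s}$ has at least two elements, because the quorum for *stop* is not met. By (2), $u$ and $v$ are non-adjacent. ∎

**Lemma 4.3.** *Suppose that $\chi(G)\ge b^{h-2s}$.*

*(a) We have $|S|\ge b^{(k-3)(n-r_0-6h)}$.*

*(b) If $t=k$, then $|S|\ge b^{(k-12)n}$.*

*Proof.* Call a role, and its members, *light* if their weight is less than $b^{k-3}$. Let $n_r$ be the number of members of role $r$. We claim that
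$$\sum_{r\text{ light}}\lfloor n_r/2\rfloor<3h.\tag{4}$$
Otherwise there are $3h$ disjoint pairs of light agents, each pair lying within one role. Put one member of each pair in $A$ and the other in $A'$, and choose any $s$-element set $J\subseteq A$. Lemmas 4.2 and 2.3, together with (1), give
$$\chi(G)\le|P(q,J)|<3^nb^{(k-3)s}\le b^{h-2s},$$
a contradiction.

(a) By (4), fewer than $6h+r_0$ agents are light. All other agents have weight at least $b^{k-3}$, and every weight is at least $1$. The bound follows from Lemma 2.3.

(b) By Lemma 4.1, a singleton role has weight at least $b^k$, so it is not light. Every light role therefore satisfies $n_r\le3\lfloor n_r/2\rfloor$. By (4), fewer than $9h$ agents are light. Lemma 2.3 now gives
$$|S|\ge b^{(k-3)(n-9h)}=b^{(k-3)(1-9/k)n}\ge b^{(k-12)n}.\qquad∎$$

## 5 Hardness of finding small models

We use Zuckerman's derandomisation of a theorem of Feige and Kilian, in the gap form given by its reduction.

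**Theorem 5.1 ([15], building on [6]).** *For every fixed $0<\gamma<1/2$, it is NP-hard to distinguish $N$-vertex graphs with $\chi(G)\le N^{\gamma}$ from those with $\chi(G)\ge N^{1-\gamma}$.*

Take $\gamma=1/k$. Graphs of bounded size can be handled by brute force, so we may keep our assumption that $N$ is large. By (1), $N^{1/k}\le b^s$. Since $s\ge k$, we also have $N^{1-1/k}\ge b^{h-k-s}\ge b^{h-2s}$. It is therefore NP-hard to distinguish
$$\chi(G)\le b^s\qquad\text{from}\qquad\chi(G)\ge b^{h-2s}.\tag{5}$$
In the first case, Lemma 3.4 with $c=1$ shows that there is a one-role parliament of size at most $b^{6n}$. The reductions below do not need to find it.

**Theorem 5.2.** *For every $0<\varepsilon<1$ there is a constant $d$ for which the following problem is NP-hard. Given a CGS $M$ of size $e$, with $n$ agents and at most $d$ actions per agent, distinguish between these cases:*

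1. *$M$ is equivalent to a one-role structure of size at most $e^{\varepsilon}$.*
2. *Every RCGS equivalent to $M$ has size at least $e^{1-\varepsilon}$, and those with at most $(1-\varepsilon)n$ roles at the initial state have size at least $e^{1/\varepsilon}$.*

*The problem remains hard under the promise that the powers of a coalition depend only on its size, that a one-role equivalent exists, and that every equivalent CGS has size at least $e^{1-\varepsilon}$.*

*Proof.* Put $t=\lceil6/\varepsilon\rceil\ge7$, $k=t^3$ and $d=2b^t$. Map $G$ to the parliament $M$ of Lemma 3.5, so that
$$b^{tn}\le e\le b^{(t+1)n}.$$

In the first case of (5), there is a one-role equivalent of size at most $b^{6n}\le e^{6/t}\le e^{\varepsilon}$.

Consider the second case, and let $S$ be any equivalent RCGS. If $r_0\le(1-1/t)n$, then Lemma 4.3(a) gives
$$|S|\ge b^{(t^3-3)(1/t-6/t^3)n}\ge b^{(t^2-7)n}\ge e^{t-2}\ge e^{1/\varepsilon}.$$
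This covers all structures with at most $(1-\varepsilon)n$ roles at the initial state. If $r_0>(1-1/t)n$, then Lemma 4.1 gives
$$|S|\ge b^{(t-1)n}\ge e^{(t-1)/(t+1)}\ge e^{1-\varepsilon}.$$

The last estimate does not depend on $\chi(G)$. Since a CGS has $r_0=n$, it applies to every equivalent CGS in both cases. Powers depend only on coalition size by Definition 3.1. A one-role equivalent always exists by Lemma 3.4 with $c=k$. ∎

**Theorem 5.3.** *For every $0<\varepsilon<1$ the following problem is NP-hard. Given a one-role structure of size $e$, distinguish the case that it has a one-role equivalent of size at most $e^{\varepsilon}$ from the case that every equivalent RCGS has size at least $e^{1-\varepsilon}$.*

*Proof.* Put $t=k=\max\{24,\lceil17/\varepsilon\rceil\}$. Give every vertex of $G$ its own colour, and map $G$ to the parliament of Lemma 3.4 with $c=k$. Then
$$b^{(k+4)n}\le e\le b^{(k+5)n}.$$
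In the first case of (5), there is a one-role equivalent of size at most $b^{6n}\le e^{6/k}\le e^{\varepsilon}$. In the second case, Lemma 4.3(b) shows that every equivalent has size at least
$$b^{(k-12)n}\ge e^{(k-12)/(k+5)}\ge e^{1-17/k}\ge e^{1-\varepsilon}.\qquad∎$$

Returning the input unchanged achieves approximation ratio $e$. This exponent cannot be improved, even if we accept an additional polynomial loss in the optimum.

**Corollary 5.4.** *Assume $\mathrm P\ne\mathrm{NP}$, and fix $0<\varepsilon<1$ and $C\ge1$.*

*(a) No polynomial-time algorithm turns every CGS $M$ of size $e$ into an equivalent RCGS of size at most $e^{1-\varepsilon}\,\mathrm{opt}(M)^C$. The same holds for one-role inputs.*

*(b) Fix $\bar r\ge1$. No polynomial-time algorithm estimates within a factor $e^C$ the least size of an equivalent RCGS with at most $\bar r$ roles per state, even on CGS inputs for which such a structure exists.*

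*Proof.* (a) Apply Theorem 5.2 or 5.3 with parameter $\eta=\varepsilon/(C+2)$. In the first case the output would have size at most $e^{1-\varepsilon+C\eta}=e^{1-2\eta}$. In the second it would have size at least $e^{1-\eta}$. Its size would therefore decide between them.

(b) Apply Theorem 5.2 with a parameter $\eta\le1/2$ such that $1/\eta-\eta>2C$. For large graphs we have $\bar r\le(1-\eta)n$. The estimate would be at most $e^{\eta+C}$ in the first case and at least $e^{1/\eta-C}$ in the second, again deciding between them. ∎

Our lower bounds use only (3), while our constructions preserve all one-step powers state by state. The hardness results therefore also hold for equivalence in Coalition Logic. They hold as well if the smaller model must keep the original states and agree with the input at each of them.

## 6 Conclusions, related and future work

Symmetry already present in an explicit transition table is easy to exploit. Finding the compression that roles allow up to ATL equivalence is NP-hard, even when the smallest model has size at most $e^{\varepsilon}$ and we ask only for one of size below $e^{1-\varepsilon}$. This holds even when all agents are known to have the same powers.

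The closest earlier work is [4, 12], which supplies the structures, the size measure and the question. Pedersen and Dyrkolbotn [11] relate the one-role semantics to the homogeneous fragment of ATL. De Masellis and Goranko [3] verify homogeneous systems with varying populations. Evangelidis and Parker [5] recently implemented reduction by action counts for concurrent stochastic games, taking the symmetric sets of players as input. For transition systems with one controller and an environment, Gleizer, Madnani and Mazo [8] minimise in polynomial time modulo alternating simulation equivalence. That equivalence preserves the powers of one controller, whereas ours must preserve those of all coalitions. We know of no earlier hardness result for minimising structures with roles.

Several ingredients are borrowed. Graph colouring is a familiar source of hardness in minimisation, as in the work of Pitt and Warmuth on consistent automata [13]. Selecting from a menu by summing the agents' choices follows the representation of effectivity functions in [10]. Using a linear code so that any sufficiently large set of positions controls the sum is an idea from coding for defective memories [9]. The signatures resemble coding for localized errors [1], where the sender knows the unreliable positions and the receiver does not. The new step is the choice of coalitional powers. They are defined without reference to a colouring, yet every good colouring yields a small model of them, and every small model yields a good colouring.

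The action bound in Theorem 5.2 grows as $\varepsilon$ decreases, and we do not know whether two actions per agent suffice. Our reductions also use a growing number of agents. For a fixed number $n$ of agents we have $|f(S)|\le n!\,|S|$, so roles save only a constant factor. The approximability of minimisation in that setting is a separate question, which we leave open.

## References

1. R. Ahlswede, L. A. Bassalygo and M. S. Pinsker. On the Hamming bound for nonbinary localized-error-correcting codes. *Problemy Peredachi Informatsii*, 35(2):29–37, 1999.
2. R. Alur, T. A. Henzinger and O. Kupferman. Alternating-time temporal logic. *Journal of the ACM*, 49(5):672–713, 2002.
3. R. De Masellis and V. Goranko. Logic-based specification and verification of homogeneous dynamic multi-agent systems. *Autonomous Agents and Multi-Agent Systems*, 34(2), 2020.
4. S. Dyrkolbotn, P. Kaźmierczak, E. Parmann and T. Pedersen. No big deal: introducing roles to reduce the size of ATL models. LAMAS 2012. arXiv:1204.3495.
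5. A. Evangelidis and D. Parker. Symmetry reduction for concurrent stochastic games. arXiv:2612.07957, 2026.
6. U. Feige and J. Kilian. Zero knowledge and the chromatic number. *Journal of Computer and System Sciences*, 57(2):187–199, 1998.
7. E. N. Gilbert. A comparison of signalling alphabets. *Bell System Technical Journal*, 31:504–522, 1952.
8. G. de A. Gleizer, K. Madnani and M. Mazo Jr. A simpler alternative: minimizing transition systems modulo alternating simulation equivalence. arXiv:2203.01672, 2022.
9. A. V. Kuznetsov and B. S. Tsybakov. Coding in a memory with defective cells. *Problemy Peredachi Informatsii*, 10(2):52–60, 1974.
10. M. Pauly. A modal logic for coalitional power in games. *Journal of Logic and Computation*, 12(1):149–166, 2002.
11. T. Pedersen and S. Dyrkolbotn. Agents homogeneous: a procedurally anonymous semantics characterizing the homogeneous fragment of ATL. In *PRIMA 2013*, LNAI. Springer, 2013.
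12. T. Pedersen, S. Dyrkolbotn, P. Kaźmierczak and E. Parmann. Concurrent game structures with roles. In *Strategic Reasoning 2013*, EPTCS 112, pages 61–69, 2013.
13. L. Pitt and M. K. Warmuth. The minimum consistent DFA problem cannot be approximated within any polynomial. *Journal of the ACM*, 40(1):95–142, 1993.
14. R. R. Varshamov. Estimate of the number of signals in error correcting codes. *Doklady Akademii Nauk SSSR*, 117:739–741, 1957.
15. D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, 3:103–128, 2007.
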